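# Lower Bounds within $O(\sqrt{\log n})$ for Minimum Linear Arrangement in Close-to-Linear Time

Claude

*Autonomous unpublished manuscript*

Caprara, Letchford and Salazar-González bound the optimum of Minimum Linear Arrangement from below by a linear program whose constraints are projected along paths of the graph. Their bound can be off by a factor of order $\log n$, and it is slow to compute on large graphs. We introduce a further class of projected inequalities and a flow-based method that generates them. For every fixed $\varepsilon\in(0,1]$, this gives a randomized algorithm that takes $O((n+m)n^{\varepsilon})$ time on a graph with $n$ vertices and $m$ nonnegatively weighted edges. With high probability, it returns a lower bound and an arrangement whose values differ by a factor $O(\varepsilon^{-2}\sqrt{\log n})$. The factor $O(\sqrt{\log n})$ is the best known in polynomial time, and was previously reached through an auxiliary instance with about $nm$ constraints. Our results are theoretical.

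*Key words:* graph layout; linear programming; valid inequalities; network flows; approximation algorithms

## 1. Introduction

Let $G=(V,E)$ be a graph with $n$ vertices, $m$ edges and edge weights $w_e\ge 0$. An *arrangement* is a bijection $\psi:V\to\{1,\dots,n\}$, and its cost is
$$\operatorname{cost}(\psi)=\sum_{\{i,j\}\in E}w_{\{i,j\}}\,|\psi(i)-\psi(j)|.$$
The *Minimum Linear Arrangement* problem (MinLA) asks for the least possible cost, denoted by $\mathrm{LA}(G)$. As the problem is $\mathcal{NP}$-hard (Garey et al. 1976), the quality of an arrangement is usually judged against a lower bound. We study how strong such a bound can be when the time allowed is little more than the time needed to read the graph.

### 1.1 Literature review

Even et al. (2000) introduced a *Linear Program* (LP) for MinLA whose solutions are called spreading metrics. Rao and Richa (2005) showed that its worst-case ratio to the optimum is $\Theta(\log n)$. Caprara et al. (2011) developed it into a general method: any valid inequality with nonnegative coefficients on vertex pairs can be *projected* onto the $m$ edge variables, by replacing each pair with a path. With projected star, clique, circuit, bipartite, double star and tree inequalities, they obtained the first good bounds for many benchmark instances. Each of their separation rounds needs all-pairs shortest paths, and they name the running time as one of the two main limits of the method.

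Better guarantees rest on the work of Arora et al. (2009) on sparsest cuts. Feige and Lee (2007) and Charikar et al. (2010) reached the ratio $O(\sqrt{\log n}\log\log n)$ by semidefinite programming. The closest earlier result to ours is due to Janfaza and Qaempanah (2026), who reached $O(\sqrt{\log n})$ in deterministic polynomial time. They reduce MinLA to a Min UnCut instance with $\binom n2$ variables and about $nm$ constraints, so their method needs at least quadratic time even on sparse graphs.

For balanced cuts, Sherman (2009) obtained the ratio $O(\sqrt{\log n})$ with about $n^{\varepsilon}$ maximum flow computations, for any fixed $\varepsilon>0$. Recursive bisection (Leighton and Rao 1999) turns this into the ratio $O(\log^{3/2}n)$ for MinLA. We know of no better guarantee in comparable time.

### 1.2 Our contribution

We define a projected LP relaxation, with optimal value $\mathrm{SP}(G)$, and prove the following result. Running times count real arithmetic operations and random samples at unit cost.

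**Theorem 1** *Let $\max\{64,\ln n\}\le K\le n$ and $k=\ln n/\ln K$. A randomized algorithm computes, in $(n+m)\,n^{o(1)}K^{O(1)}$ time, a number $\mathrm{LB}$ and an arrangement $\psi$ such that, with probability at least $1-1/n$,*
$$\mathrm{LB}\le \mathrm{SP}(G)\le \mathrm{LA}(G)\le\operatorname{cost}(\psi)\le O\big(k^2\sqrt{\log n}\big)\,\mathrm{LB}.$$
*The hidden constants are absolute.*

Take $K=n^{c\varepsilon}$ for a small absolute constant $c>0$, and solve instances of bounded size by enumeration. This gives the first corollary below. Taking $K=n$ gives the second.

**Corollary 1** *For every fixed $\varepsilon\in(0,1]$, a lower bound and an arrangement within a factor $O(\varepsilon^{-2}\sqrt{\log n})$ of each other can be found, with probability at least $1-1/n$, in $O((n+m)n^\varepsilon)$ time.*

**Corollary 2** *For every graph, $\mathrm{LA}(G)\le O(\sqrt{\log n})\,\mathrm{SP}(G)$.*

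In contrast, all the inequalities of Caprara et al. together leave a gap $\Omega(\log n)$, as we show in Proposition 1. Table 1 compares the guarantees.

Table 1: Worst-case guarantees for MinLA, for fixed $\varepsilon$.

| method | ratio | time |
|---|---|---|
| projected star LP | $\Theta(\log n)$ | polynomial |
| Feige and Lee; Charikar et al. | $O(\sqrt{\log n}\log\log n)$ | polynomial |
| Janfaza and Qaempanah | $O(\sqrt{\log n})$ | polynomial, $\Omega(nm)$ |
| recursive bisection with Sherman's algorithm | $O(\log^{3/2}n)$ | $O((n+m)n^\varepsilon)$, randomized |
| this paper | $O(\sqrt{\log n})$ | $O((n+m)n^\varepsilon)$, randomized |

Several ideas are borrowed. The main loop uses the matrix multiplicative weights method of Arora and Kale (2016). The trade-off between the number of random projections and the ratio is in the spirit of Sherman (2009). The rounding cuts many levels of a distance function at once, as in Rao and Richa (2005), with a logarithmic potential in the style of Seymour (1995). Making the loss depend on the local growth of balls, so that it telescopes, is an idea from metric embeddings (Krauthgamer et al. 2005, Chang et al. 2024).

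What we add is a way to treat a range of set sizes of ratio $K$ with only $K^{O(1)}$ flow computations, and a charging scheme under which rounding over the whole range loses a single factor $\sqrt{\log n}$.

Section 2 presents the relaxation, and Section 3 shows how its inequalities are generated. Section 4 establishes the strength of the resulting bound and proves Theorem 1. Section 5 concludes.

### 1.3 Notation

For edge lengths $\ell\ge0$, we write $\operatorname{dist}_\ell$ for the shortest-path distance, which may be infinite, and we put $\operatorname{vol}(\ell)=\sum_e w_e\ell_e$. For real coefficients $a_{ij}$ on vertex pairs, the *Laplacian* $\mathcal L(a)$ is the symmetric matrix with $x^T\mathcal L(a)x=\sum_{\{i,j\}}a_{ij}(x_i-x_j)^2$. Vector norms are Euclidean and matrix norms are spectral. We fix the constants
$$\beta=10^{-6},\qquad \gamma=\beta^2/24 .$$

From Section 3 on, the weights are integers between $1$ and $n^3$. This assumption is removed in Section 4.4. We mostly work in an induced subgraph $H=G[W]$ with at least one edge. Distances are then taken in $H$, and
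$$N=|W|,\qquad s=N/K .$$
A procedure is *fast* if it takes $(N+|E(H)|)\,n^{o(1)}K^{O(1)}$ time. Note that $1\le k\le\ln n\le K$. *With high probability* means with probability at least $1-n^{-c}$, for a sufficiently large constant $c$. Every call to a randomized procedure uses fresh randomness.

## 2. Linear Programming Lower Bounds

Suppose that $h\ge0$ and that $\sum h_{ij}d_{ij}\ge b$ is *valid*, meaning that it holds for the distances $d_{ij}=|\psi(i)-\psi(j)|$ of every arrangement. Its projected inequalities are obtained by replacing each $d_{ij}$ with $h_{ij}>0$ by the sum of the variables along some path from $i$ to $j$. They are valid by the triangle inequality (Caprara et al. 2011, Proposition 12). For $d\in\mathbb R_+^E$, they are jointly equivalent to
$$\sum_{\{i,j\}:\,h_{ij}>0}h_{ij}\operatorname{dist}_d(i,j)\ge b. \tag{1}$$

### 2.1 The known projected inequalities

Caprara et al. use the inequalities $\sum_{\{i,j\}\in E(G')}d_{ij}\ge\mathrm{LA}(G')$, where $G'$ is an unweighted star, clique, circuit, complete bipartite graph or tree on a subset of $V$. For a clique on a set $T$, the right-hand side is $\binom{|T|+1}{3}$. They also use double star inequalities, which have coefficients 2 and 1 on the two stars forming a $K_{2,q}$. The gap known for stars persists for all these classes.

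**Proposition 1** *There are arbitrarily large unweighted graphs on which the LP with all projected inequalities of these six classes has value $O(\mathrm{LA}(G)/\log n)$.*

**Proof.** Let $G$ be a large cubic expander, so that $\mathrm{LA}(G)=\Omega(n^2)$. Put $t=\frac14\log_2n$ and $d_e=3n/t$ for all $e\in E$. The objective value is $O(n^2/\log n)$. Call a pair *near* if it is joined by a path with at most $t$ edges, and *far* otherwise. Each vertex is in at most $3n^{1/4}$ near pairs. Every pair has distance at least $3n/t$, and far pairs have distance at least $3n$.

If a valid inequality involves $j$ vertices, then placing them consecutively shows that $b\le j\sum h_{uv}$. So (1) holds if $j\le 3n/t$. It also holds if far pairs carry at least a third of the sum of the coefficients. For large $n$, one of these cases applies to every star, clique, bipartite and double star inequality. Circuit inequalities hold because a circuit can be arranged at cost less than 2 per edge.

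For a tree $G'$, the near edges form a forest of maximum degree at most $3n^{1/4}$. Arrange each component of this forest by removing a centroid and recursing. Each gap between consecutive positions is then crossed by $O(n^{1/4}\log n)$ near edges. A component has as many gaps as edges, so the near edges have average length $O(n^{1/4}\log n)$, which is below $3n/t$. Far edges have length at most $n$. Hence $\mathrm{LA}(G')$ is at most the left-hand side of (1). □

### 2.2 Spectral inequalities

The next class combines clique inequalities with the eigenvalue bound of Juvan and Mohar (1992), which is the case $\zeta=0$.

**Proposition 2** *Let $W\subseteq V$ and $N=|W|\ge2$. Take $h_{ij}\ge0$ for $\{i,j\}\subseteq W$ and $\zeta_T\ge0$ for $T\subseteq W$. Put $a_{ij}=h_{ij}-\sum_{T\supseteq\{i,j\}}\zeta_T$, and let $\lambda(a)$ be the least eigenvalue of $\mathcal L(a)$ on the vectors of $\mathbb R^W$ with zero sum. Then the* spectral *inequality*
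$$\sum_{\{i,j\}\subseteq W}h_{ij}d_{ij}\ \ge\ \sum_{T\subseteq W}\zeta_T\binom{|T|+1}{3}+\lambda(a)\frac{N^2-1}{6} \tag{2}$$
*is valid.*

**Proof.** Move the vertices of $W$ to positions $1,\dots,N$, keeping their order. This does not increase the left-hand side. Let $\chi_t$ be the indicator vector of the first $t$ vertices. Since $\mathcal L(a)$ annihilates constant vectors,
$$\sum a_{ij}d_{ij}=\sum_{t=1}^{N-1}\chi_t^T\mathcal L(a)\chi_t\ge\lambda(a)\sum_{t=1}^{N-1}\frac{t(N-t)}N=\lambda(a)\frac{N^2-1}6 .$$
Adding the clique inequalities with multipliers $\zeta_T$ gives (2). □

We define $\mathrm{SP}(G)$ as the minimum of $\sum_e w_ed_e$ over the vectors $d\in\mathbb R^E_+$ that satisfy all projected spectral inequalities. We call these vectors *feasible*. The constraints include the projected clique inequalities, and in particular $d_e\ge1$. Therefore
$$w(E)\le\mathrm{SP}(G)\le\mathrm{LA}(G).$$
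Theorem 1 clearly remains true if the inequalities of Section 2.1 are added to this LP.

## 3. Separation

Given a subgraph $H$ and a target $B$, we look for spectral inequalities that prove the bound $B$ for $H$. If the search fails, it produces the following object.

A *spread embedding* of $H$ consists of a set $U\subseteq W$ with $|W\setminus U|\le2s$, vectors $y_u$ of dimension $O(\log n)$ for $u\in U$, and lengths $\ell\ge0$ on $E(H)$, such that
$$|\{v\in U:\|y_u-y_v\|\le R\}|\le\max\{R^2,\ s+1\},\qquad u\in U,\ R\ge0, \tag{3}$$
$$\operatorname{dist}_\ell(u,v)\ge\|y_u-y_v\|^2-\gamma s,\qquad u,v\in U. \tag{4}$$

### 3.1 Profitable flows

A *commodity* is a triple $(P,Q,r)$, where $P,Q\subseteq W$ are disjoint and $r>0$. Fix lengths $\ell\ge0$, edge capacities $c_e$ and a terminal capacity $\Lambda$. A *flow* assigns nonnegative amounts to paths from $P$ to $Q$. The *load* of an edge $e$, which is the total amount using it, must be at most $c_e$. The total amount starting or ending at any vertex must be at most $\Lambda$. Each unit sent along a path earns a *profit* of $r$ minus the length of the path.

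We use the theorem of van den Brand et al. (2023), which builds on Chen et al. (2022). It finds a minimum-cost flow on $M$ arcs, with integer data bounded by $C$ in absolute value, in $M^{1+o(1)}\log^2C$ time.

To apply it, we always round lengths up to multiples of a fixed power of two in $(n^{-5}/2,\,n^{-5}]$. This adds at most 1 to their volume. The numbers $r$ and $\Lambda$ will be powers of two, and all nonzero data will lie between $n^{-O(1)}$ and $n^{O(1)}$. The data can therefore be scaled to polynomially bounded integers.

**Proposition 3** *For such data, a fast procedure finds, with high probability, a flow of maximum profit. It reports the loads and the amounts $h_{uv}$ sent from $u$ to $v$, of which $O(N+|E(H)|)$ are nonzero. It also finds $\ell'\in\mathbb R_+^{E(H)}$ and $p\in\mathbb R_+^W$ such that $\sum_ec_e\ell'_e+\Lambda\sum_up_u$ equals the maximum profit and*
$$\operatorname{dist}_{\ell+\ell'}(u,v)+p_u+p_v\ge r,\qquad u\in P,\ v\in Q. \tag{5}$$
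*If $c_e>\Lambda N$ for all $e$, then $\ell'=0$.*

**Proof.** Replace each edge $e$ by two opposite arcs of cost $\ell_e$ and capacity $c_e$. Join a source to $P$, and $Q$ to a sink, by arcs of cost 0 and capacity $\Lambda$. Add a return arc from the sink to the source, of cost $-r$ and capacity $2\Lambda N$. This arc is never saturated.

Compute a minimum-cost circulation. Shortest-path potentials in its residual network give an optimal dual solution, and can be found in near-linear time (Bernstein et al. 2022). Cancel opposite flows, and decompose the rest into paths with dynamic trees (Sleator and Tarjan 1983). Cycles inside $H$ are discarded, and only the ends and amounts of the paths are recorded.

Let $\ell'_e$ be the sum of the dual multipliers of the two capacity constraints of $e$. Let $p_u$ be the multiplier of the terminal arc at $u$, or zero if there is none. The return arc has multiplier zero. Strong duality gives the stated equality. Dual feasibility says that every directed cycle has nonnegative cost once the multipliers are added to the costs, which gives (5). The last claim follows from complementary slackness. □

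### 3.2 Reducing the number of commodities

Condition (4) concerns quadratically many pairs. At the price of a factor $O(k)$, they can be covered by $K^{O(1)}$ commodities.

**Proposition 4** *Let $A$ be a symmetric matrix indexed by $W$, with a known bound $\|A\|\le K^{O(1)}$ and a fast procedure for multiplying $A$ by a vector. Put*
$$Y=N^2e^{-A}/\operatorname{tr}e^{-A},\qquad\delta(u,v)=Y_{uu}+Y_{vv}-2Y_{uv}.$$
*A fast procedure finds vectors $y_u$ $(u\in W)$ of dimension $O(\log n)$, a set $U_0\subseteq W$ and a list of at most $q=K^{O(1)}$ commodities. With high probability, the following hold for an absolute constant $C_0\ge1$.*

*(i) $100\,\delta(u,v)\le\|y_u-y_v\|^2\le O(1)\,\delta(u,v)$ for all $u,v\in W$.*

*(ii) For every listed $(P,Q,r)$, we have $\delta(u,v)\ge r$ for all $u\in P$ and $v\in Q$.*

*(iii) $|W\setminus U_0|\le s$. If $u,v\in U_0$ and $\|y_u-y_v\|^2\ge\gamma s$, then some listed $(P,Q,r)$ has one of $u,v$ in $P$, the other in $Q$, and $r\ge\|y_u-y_v\|^2/(C_0k)$.*

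**Proof.** On an interval $[-b,b]$, the Taylor polynomial of $e^{-x/2}$ of a suitable degree $O(b+1)$ has relative error at most $1/4$. This gives a polynomial $\Pi$ in $A$ with $\frac12e^{-A}\preceq\Pi^2\preceq2e^{-A}$, and multiplication by $\Pi$ is fast.

Multiply $\Pi$ by $O(\log n)$ standard Gaussian vectors. By the Johnson–Lindenstrauss lemma, the normalized result preserves, within a factor 2, the squared norms of the rows of $\Pi$ and the squared distances between them. In particular, we learn $\operatorname{tr}e^{-A}$ within a factor 4. Rescaling the sketched rows gives (i). We also rescale $\Pi$ so that $Y/64\preceq\Pi^2\preceq Y$.

Now compute $z=\Pi g$ for $O(K\log n)$ further standard Gaussian vectors $g$. With high probability, all these vectors satisfy
$$(z_u-z_v)^2\le C_1\delta(u,v)\ln n,\qquad z_u^2\le C_1Y_{uu}\ln n \tag{6}$$
for all $u,v$, where $C_1$ is a constant. A standard normal variable exceeds $\sqrt{\ln K}$ in absolute value with probability at least $1/K$. So, with high probability, every pair $u,v$ has some $z$ with
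$$(z_u-z_v)^2\ge\delta(u,v)\ln K/64. \tag{7}$$

Let $U_0$ consist of the vertices with $z_u^2\le C_1NK\ln n$ for every $z$. By (6), any other vertex has $Y_{uu}>NK$. Since $\operatorname{tr}Y=N^2$, there are at most $s$ such vertices.

By (i), we can choose $\xi=\Theta(\sqrt s)$ so that (7) implies $|z_u-z_v|\ge4\xi$ whenever $\|y_u-y_v\|^2\ge\gamma s$. For each $z$, divide its range on $U_0$ into $O(K\sqrt{\ln n})$ cells of length $\xi$. For any two occupied cells at distance $x>0$, list a commodity. Its sets $P,Q$ are the vertices of $U_0$ in the two cells, and $r$ is $x^2/(C_1\ln n)$ rounded down to a power of two.

Property (ii) follows from (6). For a pair as in (iii), take $z$ as in (7). The cells of $u$ and $v$ are at distance at least $|z_u-z_v|/2$, so $r\ge\delta(u,v)/(512C_1k)$. Together with (i), this proves (iii). □

### 3.3 The separation loop

We use the following regret bound (Arora and Kale 2016). Let $M_1,\dots,M_{t^*}$ be symmetric matrices of order $j$ and norm at most 1, and let $0<\eta\le1$. Let $\Omega_t$ be $\exp(-\eta\sum_{i<t}M_i)$ divided by its trace. Then
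$$\sum_t\operatorname{tr}(M_t\Omega_t)\le\lambda_{\min}\Big(\sum_tM_t\Big)+\eta t^*+\frac{\ln j}\eta. \tag{8}$$

**Proposition 5** *Given $1\le B\le n^{O(1)}$, a fast procedure does one of the following, with high probability.*

*(a) It finds a spectral inequality whose projections imply $\sum_{e\in E(H)}w_ed_e>B$ for $d\ge0$.*

*(b) It finds a spread embedding of $H$ with $\operatorname{vol}(\ell)=O(kB)$.*

**Proof.** Let $\Lambda$ be the least power of two that is at least $4C_0kB/(\gamma s^2)$. Then $B\le2\Lambda N^2\le K^{O(1)}B$. Put
$$\omega=\min\Big\{\frac1{16K^3},\ \frac{B}{2q\Lambda N^2}\Big\},\qquad\eta=\frac\omega4,\qquad t^*=\Big\lceil\frac{48\ln n}{\omega^2}\Big\rceil=K^{O(1)}.$$
We run at most $t^*$ rounds. A completed round $t$ records coefficients $a^t$ on pairs, a number $b^t$ and loads $\varphi^t$ on edges. Write $a^{<t}$ and $\varphi^{<t}$ for the sums over the earlier rounds.

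Round $t$ applies Proposition 4 to $A=\eta N^2\mathcal L(a^{<t})$. We write $\delta^t$ for the corresponding function $\delta$. The round uses the lengths
$$\ell^t_e=\frac B{w_e}\cdot\frac{\exp(\eta B\varphi_e^{<t}/w_e)}{\sum_{f\in E(H)}\exp(\eta B\varphi_f^{<t}/w_f)},$$
which have volume $B$. Its record will satisfy
$$\sum a^t_{uv}\delta^t(u,v)+b^t-\sum_e\varphi^t_e\ell^t_e\ge\omega,\qquad\|N^2\mathcal L(a^t)\|\le1,\qquad0\le B\varphi_e^t/w_e\le1. \tag{9}$$

*Step 1: cliques.* Sample $O(K\log n)$ vertices of $W$. For each sampled vertex $o$, sort $W$ by Euclidean distance from $y_o$. Look for an integer $j>s+1$ such that the set $T$ of the first $j$ vertices lies within squared distance less than $4j$ of $y_o$.

If there is one, Proposition 4(i) gives $\delta^t(u,v)\le0.16j$ on $T$. Since $j\ge2$,
$$\binom{j+1}3-\sum_{\{u,v\}\subseteq T}\delta^t(u,v)\ge\frac12\binom{j+1}3\ge\frac{j^3}{16}.$$
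Record $a^t_{uv}=-N^{-3}$ for pairs in $T$ and zero elsewhere, $b^t=N^{-3}\binom{j+1}3$ and $\varphi^t=0$. Then (9) holds, and the round ends.

If there is none, then (3) holds with $W$ in place of $U$. Indeed, with high probability the sample meets every ball with $j>s+1$ vertices, as there are at most $N^2$ distinct balls. If such a ball has radius $R$, then $j$ vertices lie within distance $2R$ of a sampled vertex. Hence $4R^2\ge4j$.

*Step 2: flows.* Apply Proposition 3 to each listed commodity, with capacities $w_e$, terminal capacity $\Lambda$, and the lengths $\bar\ell$ obtained by rounding up $\ell^t$.

Suppose that some profit exceeds $B/q$. Let $a^t$ and $\varphi^t$ be the amounts $h_{uv}$ and the loads of that flow, divided by $2\Lambda N^2$, and let $b^t=0$. The first condition in (9) follows from Proposition 4(ii) and $\bar\ell\ge\ell^t$. The second follows from $\|\mathcal L(h)\|\le2\Lambda$, and the third from $B\le2\Lambda N^2$. The round ends.

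*Step 3: an embedding.* Suppose that all profits are at most $B/q$. Let $\ell'$ and $p$ be the sums of the dual solutions over all commodities, so that $\operatorname{vol}(\ell')+\Lambda\sum_up_u\le B$. Put
$$U=\Big\{u\in U_0:\ p_u\le\frac{\gamma s}{4C_0k}\Big\},\qquad\ell=2C_0k(\bar\ell+\ell').$$
The choice of $\Lambda$ gives $|U_0\setminus U|\le s$, and we have $\operatorname{vol}(\ell)\le6C_0kB$.

Condition (4) is trivial if $\|y_u-y_v\|^2<\gamma s$. Otherwise, take the commodity given by Proposition 4(iii). It has $p_u+p_v\le r/2$, so (5) gives
$$\operatorname{dist}_\ell(u,v)\ge C_0kr\ge\|y_u-y_v\|^2.$$
We stop with outcome (b).

*The case in which all rounds are completed.* Let $a$, $b$ and $\varphi$ be the sums of all the records, and let $\varphi^*=\max_e\varphi_e/w_e$. Apply (8) to the matrices $N^2\mathcal L(a^t)$, and again to the diagonal matrices with entries $-B\varphi^t_e/w_e$. The terms on the left are $\sum a^t_{uv}\delta^t(u,v)$ in the first case and $-\sum_e\varphi_e^t\ell_e^t$ in the second. Adding the two bounds and using (9), we get
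$$\omega t^*\le N^2\lambda_{\min}(\mathcal L(a))+b-B\varphi^*+2\eta t^*+\frac{3\ln n}\eta .$$
The last two terms add up to at most $\frac34\omega t^*$. Hence $b+N^2\lambda_{\min}(\mathcal L(a))>B\varphi^*$.

Let $h$ be the sum of the $a^t$ recorded in Step 2. Let $\zeta_T$ be $N^{-3}$ times the number of rounds that chose $T$ in Step 1. These define a spectral inequality whose vector $a$ is the one above. We have $\lambda_{\min}(\mathcal L(a))\le\min\{0,\lambda(a)\}$, so the right-hand side of (2) exceeds $B\varphi^*$. The recorded flows route $h$ with loads $\varphi$. Thus every $d\ge0$ satisfying the projections has
$$\varphi^*\sum_{e\in E(H)}w_ed_e\ge\sum_e\varphi_ed_e\ge\sum_{h_{uv}>0}h_{uv}\operatorname{dist}_d(u,v)>B\varphi^*.$$
This is outcome (a).

Finally, $\|A\|\le\eta t^*$ in every round. Each recorded Laplacian is sparse or is a multiple of the Laplacian of a clique, so it can be applied to a vector in linear time. Hence Proposition 4 applies, and the whole procedure is fast. □

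## 4. The Strength of the Bound

We now turn a spread embedding into an ordered partition of $W$ with parts of size $O(s+1)$.

### 4.1 Matchings of stretched edges

The next result is a form of the structure theorem of Arora et al. (2009). The proof follows the argument in the notes of Barak and Steurer (2016). We include it because we need the dependence on the number of *distinct* vectors.

**Proposition 6** *Let $\Gamma$ be a graph on $n'$ vertices, carrying vectors $x_u$ with at most $\nu$ distinct values. Let $J\ge\sqrt{2\ln\nu}$ be a positive integer. Suppose that $\|x_u-x_v\|\le\rho$ whenever $u$ and $v$ are at most $J$ edges apart. For $\sigma>0$ and a standard Gaussian vector $g$, let $M(g)$ be a maximum matching among the edges with $|\langle g,x_u-x_v\rangle|\ge\sigma$. Then $\mathbb E|M(g)|\le2n'\rho/\sigma$.*

**Proof.** Break ties by a fixed rule, so that $M(-g)=M(g)$. Direct each matching edge towards its end with the larger projection. Let $\chi_u$ be $1$ at heads, $-1$ at tails and $0$ elsewhere. By symmetry, $\mathbb E\chi_u=0$.

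For $0\le j\le J$, let $Z_u^j$ be the maximum of $\langle g,x_v-x_u\rangle$ over the vertices $v$ at most $j$ edges from $u$. This is a $\rho$-Lipschitz function of $g$. By the Gaussian Poincaré inequality its variance is at most $\rho^2$, so $\mathbb E[\chi_uZ_u^j]\ge-\rho$.

Let $j<J$. We always have $Z_u^{j+1}\ge Z_u^j$. If $u$ is the tail of a matching edge with head $v$, we also have $Z_u^{j+1}\ge Z_v^j+\sigma$. Therefore
$$\sum_uZ_u^{j+1}\ge\sum_uZ_u^j+\sum_u\chi_uZ_u^j+\sigma|M(g)|.$$
Now $Z_u^0=0$, while $Z^J_u$ is a maximum of at most $\nu$ centered normal variables of variance at most $\rho^2$. Taking expectations and summing over $j$, we obtain
$$J\big(\sigma\,\mathbb E|M(g)|-n'\rho\big)\le\sum_u\mathbb EZ_u^J\le n'\rho\sqrt{2\ln\nu}\le n'\rho J.\qquad□$$

### 4.2 Splitting one set

Fix a spread embedding $(U,y,\ell)$. For $S\subseteq U$, write $S(u,R)=\{v\in S:\|y_u-y_v\|\le R\}$.

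We find two large subsets of $S$ that are far apart. Their distance is allowed to decrease with a parameter $\kappa$, but a large $\kappa$ guarantees that the balls around one of the subsets contain few vertices. The device of merging nearby vectors before projecting them comes from Chang et al. (2024).

**Proposition 7** *Let $S\subseteq U$ and $|S|>4(s+1)$. With high probability, a fast procedure finds a vertex $o\in S$, numbers $R>0$ and $\kappa\in[1,K]$, and sets $A,A'\subseteq S$ with the following properties.*

*(i) $|S(o,R)|\ge|S|/3$ and $R^2\ge|S|/3\ge s$.*

*(ii) $|A|,|A'|\ge|S|/480$, and*
$$\operatorname{dist}_\ell(A,A')\ge D:=\frac{\gamma R^2}{\sqrt{k(1+\ln\kappa)}}.$$

*(iii) If $\kappa>1$, then $A\subseteq S(o,R)$ and $|S(u,\beta R)|\le2|S|/\kappa$ for all $u\in A$.*

**Proof.** Draw $O(K^2\log n)$ independent uniform samples from $S$, and let $\mu$ be their empirical probability measure. There are at most $|S|^2$ distinct balls centered in $S$. By Hoeffding's inequality, with high probability the measure of each is within $1/(100K)$ of the fraction of $S$ that it contains. Computing the Euclidean distances from all vertices to all samples is fast.

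Let $R$ be the least radius for which some $o\in S$ has $\mu(S(o,R))\ge1/2$. Then $|S(o,R)|\ge|S|/3>s+1$, and (3) gives (i). By (4),
$$\operatorname{dist}_\ell(u,v)\ge\|y_u-y_v\|^2-\gamma R^2,\qquad u,v\in U. \tag{10}$$

*Case 1: some $u\in S$ has $\mu(S(u,R/4))\ge1/20$.* Take $\kappa=1$, $A=S(u,R/4)$ and $A'=S\setminus S(u,R/2)$. The minimality of $R$ gives $\mu(A')>1/2$, so both sets are large enough. By (10), their distance is at least $R^2/16-\gamma R^2\ge D$.

*Case 2: there is no such $u$.* Then every ball $S(u,R/4)$ with $u\in S$ has at most $|S|/12$ vertices. Let $\mu_0$ be a median of $\mu(S(u,\beta R))$ over $u\in S(o,R)$. Let $S^+$ and $S^-$ consist of the vertices of $S(o,R)$ at which this value is at least $\mu_0$ and at most $\mu_0$, respectively. Each has at least $|S|/6$ vertices.

Put $\kappa=\min\{K,1/\mu_0\}$, with $1/0=\infty$. Then $\kappa\ge20$, and every $u\in S^-$ satisfies
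$$|S(u,\beta R)|\le(\mu_0+1/K)|S|\le2|S|/\kappa.$$
So any $A\subseteq S^-$ satisfies (iii).

We assign vectors $x_u$ to the vertices of $S^+$. If $\kappa=K$, put $x_u=y_u$. Otherwise, greedily choose a maximal subset of $S^+$ with pairwise Euclidean distances greater than $2\beta R$. The balls of radius $\beta R$ around its members are disjoint and have measure at least $1/\kappa$, so it has at most $\kappa$ members. Let $x_u$ be the vector of a member nearest to $u$. In both cases $\|x_u-y_u\|\le2\beta R$. Since $k\ge1$ and $k\ln K=\ln n$, the number $\nu$ of distinct vectors satisfies $\ln\nu\le k\ln\kappa$.

Put
$$J=\big\lceil\sqrt{2k\ln\kappa}\,\big\rceil\le2\sqrt{k(1+\ln\kappa)},$$
and let $\Delta$ be $\beta^2R^2/J$ rounded down to a power of two. Then $\Delta/6\ge D$. For the analysis only, let $\Gamma$ be the graph on $S^+$ that joins $u$ and $v$ when $\operatorname{dist}_\ell(u,v)<\Delta$. If $u$ and $v$ are at most $J$ edges apart in $\Gamma$, then (10) gives $\|y_u-y_v\|\le2\beta R$, and so $\|x_u-x_v\|\le6\beta R$.

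Apply Proposition 6 with $n'=|S^+|$, $\rho=6\beta R$ and $\sigma=R/10$. It gives $\mathbb E|M(g)|\le120\beta n'$. By Markov's inequality,
$$\Pr\big(|M(g)|>1200\beta n'\big)\le0.1. \tag{11}$$

Sort $S^+$ by $\langle g,x_u\rangle$, and let $P$ and $Q$ be the first and the last $\lceil n'/40\rceil$ vertices. Call $g$ *wide* if every projection in $Q$ exceeds every projection in $P$ by at least $\sigma$.

For each $u\in S^+$, at least half of the vertices $v\in S^+$ lie outside $S(u,R/4)$. Such a vertex has $\|x_u-x_v\|\ge R/5$, so $|\langle g,x_u-x_v\rangle|\ge\sigma$ with probability at least $0.6$. The expected fraction of ordered pairs with this property is therefore at least $0.3$. If $g$ is not wide, then at least $0.95n'$ projections lie in an interval of length less than $\sigma$, and the fraction is at most $0.1$. Hence $g$ is wide with probability at least $0.2$. By (11), with probability at least $0.1$ it is wide and also has $|M(g)|\le1200\beta n'$.

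For such a $g$, apply Proposition 3 to the commodity $(P,Q,\Delta)$, with $\Lambda=1$ and edge capacities $N+1$. The paths of positive profit define a fractional matching on the edges of $\Gamma$ between $P$ and $Q$. These edges form a bipartite graph, and all of them are eligible for $M(g)$. So the profit is at most $\Delta|M(g)|$. We obtain $\ell'=0$ and $\sum_up_u\le\Delta|M(g)|$.

Delete from $P$ and $Q$ the vertices with $p_u>\Delta/3$. There are at most $3|M(g)|\le n'/80$ of them. The remaining sets $P'$ and $Q'$ have at least $n'/80\ge|S|/480$ vertices each, and (5) gives $\operatorname{dist}_\ell(P',Q')\ge\Delta/3$. Wideness and the sizes of $P'$ and $Q'$ can be checked, so $O(\log n)$ trials succeed with high probability.

Every vertex of $S^-$ is at distance at least $\Delta/6$ from $P'$ or from $Q'$. Choose $A'\in\{P',Q'\}$ so that this holds for at least half of $S^-$, and let $A$ consist of those vertices. This takes two shortest-path computations and gives (ii). □

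### 4.3 From an embedding to an ordered partition

An arrangement *respects* an ordered partition of $W$ if it places $W$ consecutively, with the parts as consecutive blocks in the given order.

**Proposition 8** *Given a spread embedding of $H$, a fast procedure finds, with high probability, an ordered partition of $W$ with the following properties. Each part has at most $6s+4$ vertices. In every arrangement that respects the partition, the edges of $H$ between different parts have total cost $O(\sqrt{\log n})\operatorname{vol}(\ell)$.*

**Proof.** We split sets recursively, starting from $W$. A set $X$ is split if $S=X\cap U$ has more than $4(s+1)$ vertices, in which case $|X|\le|S|+2s\le2|S|$. Otherwise $X$ becomes a part, and $|X|\le6s+4$.

*Splitting a set.* Apply Proposition 7 to $S$, and define
$$\alpha_X=\frac{|S|}{3R^2}\le1,\qquad\theta_X=\frac{\alpha_X(1+\ln\kappa)}{\ln K}.$$
Since $\alpha_X\le\sqrt{\alpha_X}$ and $k\ln K=\ln n$,
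$$\frac{|X|}D\le\frac6\gamma\,\alpha_X\sqrt{k(1+\ln\kappa)}\le\frac6\gamma\sqrt{\theta_X\ln n}. \tag{12}$$

For $v\in X$, put $f(v)=\min\{D,\operatorname{dist}_\ell(v,A)\}$. Call $v$ *active at $X$* if $f(v)<D$. Let $\Phi_X$ be the sum of $w_e\ell_e$ over the edges of $H[X]$ with an active end. For $0\le t<D$, let $c(t)$ be the total weight of the edges $\{u,v\}$ of $H[X]$ with $f(u)\le t<f(v)$. Then $\int_0^Dc\le\Phi_X$.

We claim that some value $\tau$ of $c$ satisfies
$$\tau D\le\theta_X^{-1/2}\Big(\theta_X\Phi_X+\int_{\{t:\,c(t)\le\tau\}}c(t)\,dt\Big). \tag{13}$$
If $\Phi_X=0$, take $\tau=0$. Otherwise, let $c^*$ be the nondecreasing rearrangement of the step function $c$, and put $F(x)=\theta_X\Phi_X+\int_0^xc^*$. Then
$$\int_0^D\frac{c^*(x)}{F(x)}\,dx=\ln\frac{F(D)}{F(0)}\le\ln\Big(1+\frac1{\theta_X}\Big)\le\theta_X^{-1/2}.$$
So some $x$ has $c^*(x)D\le\theta_X^{-1/2}F(x)$, and $\tau=c^*(x)$ satisfies (13). Such a value can be found by sorting.

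Cut $X$ at every threshold $t$ with $c(t)\le\tau$, and order the resulting *children* by $f$. Each of these thresholds separates $A$ from $A'$. Hence each child contains at most $(1-1/480)|S|$ vertices of $U$. The recursion therefore has depth $O(\ln K)$, and at most $K$ sets are split at each depth. The procedure is thus fast.

*The cost of one split.* Let $E_X$ be the set of edges between different children of $X$. If such an edge spans the gap following the position of a vertex $v$, it crosses one of the at most two boundaries of the child containing $v$. Each boundary is crossed by edges of $H[X]$ of total weight at most $\tau$. Thus $E_X$ costs at most $2\tau|X|$.

The integral in (13) is at most $\sum_{e\in E_X}w_e\ell_e$. By (12) and (13), the cost of $E_X$ is at most
$$\frac{12}\gamma\sqrt{\ln n}\,\Big(\theta_X\Phi_X+\sum_{e\in E_X}w_e\ell_e\Big).$$
The sets $E_X$ are disjoint, so it remains to show that $\sum_X\theta_X\Phi_X=O(\operatorname{vol}(\ell))$. This follows once we prove that, for every vertex $v$,
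$$\sum_{X:\ v\text{ active at }X}\theta_X=O(1). \tag{14}$$

*Proof of (14).* Let $X_1\supset X_2\supset\cdots$ be the sets at which $v$ is active, and index their data in the same way. We first show that, if $i<j$ and $\kappa_i,\kappa_j>1$, then
$$|S_j|\le\frac{6|S_i|}{\kappa_i}\qquad\text{or}\qquad\alpha_j\le\frac{16}{\beta^2}\cdot\frac{|S_j|}{|S_i|}. \tag{15}$$
If $R_j>\beta R_i/4$, the second alternative follows from $3R_i^2\ge|S_i|$.

Suppose instead that $R_j\le\beta R_i/4$. As $v$ is active at both sets, there are $u_i\in A_i$ and $u_j\in A_j$ with
$$\operatorname{dist}_\ell(u_i,u_j)\le D_i+D_j\le2\gamma R_i^2.$$
By (10), $\|y_{u_i}-y_{u_j}\|^2\le3\gamma R_i^2\le(\beta R_i/2)^2$. The ball $S_j(o_j,R_j)$ contains $u_j$, so its vertices lie within Euclidean distance $2R_j\le\beta R_i/2$ of $y_{u_j}$. This ball is therefore contained in $S_i(u_i,\beta R_i)$. Parts (i) and (iii) of Proposition 7 give $|S_j|/3\le2|S_i|/\kappa_i$, which is the first alternative.

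For each $i$ with $\kappa_i>6$, consider the interval
$$I_i=\big(\ln(6|S_i|/\kappa_i),\ \ln|S_i|\,\big].$$
It has length $\ln(\kappa_i/6)$. It is contained in $(\ln(s/K),\ln N]$, which has length $2\ln K$.

Fix a point covered by these intervals, and let $i$ be the first index whose interval contains it. Any later index $j$ whose interval contains it has $|S_j|>6|S_i|/\kappa_i$, so it satisfies the second alternative in (15). The sizes $|S_j|$ decrease geometrically, and $\alpha_i\le1$. Hence the sum of $\alpha_j$ over all intervals containing the point is $O(1)$. Integrating over the point gives
$$\sum_{i:\,\kappa_i>6}\alpha_i\ln(\kappa_i/6)=O(\ln K).$$
The bound on the depth also gives $\sum_i\alpha_i=O(\ln K)$. Therefore $\sum_i\alpha_i(1+\ln\kappa_i)=O(\ln K)$, which is (14). □

### 4.4 The overall algorithm

**Proof of Theorem 1.** Assume first that the weights are integers between $1$ and $n^3$. We maintain an ordered partition of $V$, initially with one part, and refine it in $\lceil2k\rceil$ stages.

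In each stage, every part $W$ is treated as follows. If $H=G[W]$ has no edges, split $W$ into singletons. Otherwise, run the procedure of Proposition 5 with $B=1,2,4,\dots$ until it returns a spread embedding, say for $B=B_H$. This takes $O(\log n)$ calls, since outcome (a) is impossible for $B\ge n^6$. Then replace $W$ by the ordered partition of Proposition 8.

Every feasible $d$ satisfies
$$\sum_{e\in E(H)}w_ed_e\ge B_H/2.$$
For $B_H>1$ this follows from the preceding call, and for $B_H=1$ it follows from $d_e\ge1$. The subgraphs treated in stage $j$ are disjoint. So the sum $\mathrm{LB}_j$ of their values $B_H/2$ is at most $\mathrm{SP}(G)$. We return
$$\mathrm{LB}=\max\big\{w(E),\ \max_j\mathrm{LB}_j\big\}\le\mathrm{SP}(G).$$

A part with $N$ vertices is replaced by parts with at most $6N/K+4\le N/\sqrt K+4$ vertices. After the last stage, every part therefore has fewer than six vertices. Order each part arbitrarily to obtain $\psi$, which respects all the partitions computed.

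By Propositions 5 and 8, the edges separated in stage $j$ cost $O(k\sqrt{\log n})\,\mathrm{LB}_j$. The edges that are never separated cost at most $5w(E)$. Summing over the stages gives
$$\operatorname{cost}(\psi)=O\big(k^2\sqrt{\log n}\big)\,\mathrm{LB}.$$

Each stage applies fast procedures to disjoint subgraphs, which gives the time bound. The number of randomized calls is bounded by a fixed polynomial in $n$. By a union bound, all of them succeed with probability at least $1-1/n$. A run that exceeds the time bound is stopped.

Finally, consider arbitrary nonnegative weights with maximum $w_{\max}>0$. Put $u=w_{\max}/n^3$, and run the algorithm on the graph $G'$ with weights $\lfloor w_e/u\rfloor$, omitting the edges of weight zero. Let $\mathrm{LB}'$ be its bound. Every feasible vector for $G$ restricts to a feasible vector for $G'$. Hence
$$\mathrm{LB}:=\max\{w_{\max},\ u\,\mathrm{LB}'\}\le\mathrm{SP}(G).$$
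The cost of $\psi$ in $G$ exceeds $u$ times its cost in $G'$ by at most $umn\le w_{\max}$, so the guarantee is preserved. □

## 5. Conclusions

With spectral inequalities, the projection method of Caprara et al. (2011) gives a bound within $O(\sqrt{\log n})$ of the optimum, whereas their six classes can be off by $\Omega(\log n)$. For fixed $\varepsilon$, a bound and an arrangement with this guarantee can be found in randomized $O((n+m)n^\varepsilon)$ time, without all-pairs shortest paths or a general-purpose solver.

The result has two limits. First, the ratio grows as $\varepsilon^{-2}$. In time $(n+m)n^{o(1)}$, Theorem 1 gives $\sqrt{\log n}$ times an arbitrarily slowly growing factor, and we do not know how to remove that factor. Second, our constants are large and the algorithm has not been implemented, so we claim no new bounds for the benchmark instances. The inequalities (2) are valid however their coefficients are chosen, and it would be natural to test heuristics for them inside a cutting plane code.

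## References

Arora, S., S. Kale. 2016. A combinatorial, primal-dual approach to semidefinite programs. *Journal of the ACM* **63** article 12.

Arora, S., S. Rao, U. Vazirani. 2009. Expander flows, geometric embeddings and graph partitioning. *Journal of the ACM* **56** article 5.

Barak, B., D. Steurer. 2016. *Proofs, Beliefs, and Algorithms through the Lens of Sum-of-Squares*. Lecture notes.

Bernstein, A., D. Nanongkai, C. Wulff-Nilsen. 2022. Negative-weight single-source shortest paths in near-linear time. *Proc. 63rd IEEE Symposium on Foundations of Computer Science*.

van den Brand, J., L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, A. Sidford. 2023. A deterministic almost-linear time algorithm for minimum-cost flow. *Proc. 64th IEEE Symposium on Foundations of Computer Science*. arXiv:2309.16629.

Caprara, A., A.N. Letchford, J.J. Salazar-González. 2011. Decorous lower bounds for minimum linear arrangement. *INFORMS Journal on Computing* **23** 26–40.

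Chang, A., A. Naor, K. Ren. 2024. Random zero sets with local growth guarantees. arXiv:2410.21931.

Charikar, M., M.T. Hajiaghayi, H. Karloff, S. Rao. 2010. $\ell_2^2$ spreading metrics for vertex ordering problems. *Algorithmica* **56** 577–604.

Chen, L., R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva. 2022. Maximum flow and minimum-cost flow in almost-linear time. *Proc. 63rd IEEE Symposium on Foundations of Computer Science*.

Even, G., J. Naor, S. Rao, B. Schieber. 2000. Divide-and-conquer approximation algorithms via spreading metrics. *Journal of the ACM* **47** 585–616.

Feige, U., J.R. Lee. 2007. An improved approximation ratio for the minimum linear arrangement problem. *Information Processing Letters* **101** 26–29.

Garey, M.R., D.S. Johnson, L.J. Stockmeyer. 1976. Some simplified $\mathcal{NP}$-complete graph problems. *Theoretical Computer Science* **1** 237–267.

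Janfaza, A., M. Qaempanah. 2026. Approximating static and offline dynamic minimum linear arrangement. arXiv:2612.36378.

Juvan, M., B. Mohar. 1992. Optimal linear labelings and eigenvalues of graphs. *Discrete Applied Mathematics* **36** 153–168.

Krauthgamer, R., J.R. Lee, M. Mendel, A. Naor. 2005. Measured descent: a new embedding method for finite metrics. *Geometric and Functional Analysis* **15** 839–858.

Leighton, T., S. Rao. 1999. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM* **46** 787–832.

Rao, S., A.W. Richa. 2005. New approximation techniques for some linear ordering problems. *SIAM Journal on Computing* **34** 388–404.

Seymour, P.D. 1995. Packing directed circuits fractionally. *Combinatorica* **15** 281–288.

Sherman, J. 2009. Breaking the multicommodity flow barrier for $O(\sqrt{\log n})$-approximations to sparsest cut. *Proc. 50th IEEE Symposium on Foundations of Computer Science*, 363–372.

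Sleator, D.D., R.E. Tarjan. 1983. A data structure for dynamic trees. *Journal of Computer and System Sciences* **26** 362–391.
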